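# Content-Type Coding: Short Proofs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Song and Fragouli found the capacity region of a memoryless two-receiver broadcast erasure channel with public state feedback, where each receiver wants all messages of one type and any fraction $\alpha$ of the other. This paper gives a shorter, self-contained proof of their theorem. Achievability follows from counting the packets that one receiver hears under the classical repeat-then-add strategy, and the converse from bounding one entropy above and below. We also give short proofs of their other two theorems: the gains over the combination network (over large fields, with the average-case limit taken in their scaling regime), and the logarithmic lower bound for zero-error pliable index coding.

## I. INTRODUCTION

A receiver often cares more about the kind of message she gets than about its identity. A listener who asks for ten jazz recordings, for example, leaves the server free to choose the ten that are cheapest to deliver. Song and Fragouli [1] named this setting *content-type coding* and measured the value of this freedom in three models. Their central result, and our main subject, is the capacity region for two receivers over an erasure channel with feedback [1, Theorem 2].

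The proof in [1] is the only one we know. It interrupts uncoded transmission by a stopping rule for each type, finishes with linear combinations of three sets of messages, and computes the expected lengths of both phases. The nearest later capacity theorem, for private messages together with a fixed common message [2], uses random linear codes and two separate cases.

How much of this machinery does the content-type problem need? We show that the server can repeat every message until somebody hears it, and then send sums of two messages. Each packet heard by an unsatisfied receiver gives her one new message, so we only have to count the messages she can hold. This removes the stopping rules, the construction of linear codes and the computation of phase lengths. The converse arrives at the same count.

The tools are known. Adding packets missed by different receivers goes back at least to [3], and Georgiadis and Tassiulas [4] used it to approach capacity for private messages. Closest to our argument, Tan, Mahdaviani and Khisti [5, Section III] use the same two phases when both receivers want fractions of a single source, and observe that every reception is useful. Our converse uses the entropy leakage inequality of [6] and [2, Claim 5.1], which we reprove. Our contribution is to show that this plain strategy is already optimal for two content types, through one count that matches the converse.

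We keep the theorem numbers of [1]. Section II treats the combination network. Section III gives the strategy and the main theorem, whose complete proof is in the Appendix. Section IV treats pliable index coding, and Section V closes the paper. Sections II–IV are independent of one another.

## II. CONTENT-TYPE CODING OVER NETWORKS

*Problem formulation:* In the network $B(m,k,u)$, with $m\le k$, each of $m$ sources is joined to nodes $A_1,\dots,A_k$. Node $B_l$ has a single incoming edge, from $A_l$. Every set of $m$ of the $B$ nodes feeds its own group of $u^m$ receivers. An edge carries one symbol of $\mathbf F_q$ per transmission, where $q\ge k$. Source $i$ has $u$ messages of type $i$. Over $T$ transmissions each message consists of $T$ symbols, and all symbols are independent and uniform.

*Performance metrics:* In message-specific coding, a receiver requests one message of each type. Her rate is $1/T$ times the number of pairs $(i,t)$ for which she can decode the $t$-th symbol of her requested type-$i$ message. In content-type coding, the $t$-th symbol of any type-$i$ message counts. We average over receivers and optimize over $T$ and over codes, which may depend on the requests.

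Let $R^c$ be the content-type rate. Let $R^w$ and $R^a$ be the minimum and the mean of the message-specific rate over all request patterns. The gains are $G^w=R^c/R^w$ and $G^a=R^c/R^a$.

*Theorem 1:* In $B(m,k,u)$ with $q\ge k$,

$$G^w=u,\qquad u-u^{2-m/2}\le G^a\le u. \tag{1}$$

In particular, $u-G^a\to0$ in the regime of [1, Appendix A], where $k\to\infty$ with $k/m$ and $m/u$ fixed.

Since $u/(1+u^{1-m/2})\ge u-u^{2-m/2}$, the next two lemmas give the theorem.

*Lemma 1:* We have $R^c=m$, and every request pattern can be served at rate $m/u$.

*Proof:* We multicast, as in [1]. Choose distinct $a_1,\dots,a_k\in\mathbf F_q$. Source $i$ sends a symbol $b_i$ to all $A$ nodes, and $A_l$ forwards $\sum_i a_l^{i-1}b_i$. Every receiver recovers $b_1,\dots,b_m$ by interpolation, which gives the largest possible content-type rate, $m$. Cycling through the $u$ messages of each type gives message-specific rate $m/u$. ∎

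*Lemma 2:* We have $R^w\le m/u$ and $R^a\le m/u+m\,u^{-m/2}$.

*Proof:* Fix a group of receivers. Let $f_b$ be the fraction of them who request message $b$. Let $d_b\in[0,1]$ be the fraction of the symbols of $b$ that are determined by the inputs of their $B$ nodes. These inputs consist of $mT$ symbols, so $\sum_b d_b^2\le\sum_b d_b\le m$. By the Cauchy–Schwarz inequality, the average rate in the group is at most

$$\sum_b d_bf_b\le\frac mu+\Big(m\sum_b(f_b-1/u)^2\Big)^{1/2}. \tag{2}$$

If each of the $u^m$ possible requests occurs once in every group, the last term vanishes. If the requests are independent and uniform, each of the $mu$ fractions $f_b$ has mean $1/u$ and variance at most $u^{-m-1}$. By Jensen's inequality, the last term then has mean at most $m\,u^{-m/2}$. ∎

The limit can fail if only $k$ grows. For $m=1$ and $u\ge2$, sending each group its most requested message beats $1/u$ on average, by an amount independent of $k$.

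## III. CONTENT-TYPE CODING OVER ERASURE NETWORKS

*Problem formulation:* Throughout, $\{i,j\}=\{1,2\}$. A server has $k_i$ messages of type $i$, forming a vector $W_i$. All messages are independent uniform elements of an arbitrary fixed finite field $\mathbf F_q$. Receiver $c_i$ is *satisfied* when she has all messages of type $i$ and any $\lceil\alpha k_j\rceil$ of type $j$, where $0\le\alpha\le1$.

In slot $t$ the server broadcasts $X_t\in\mathbf F_q$. The state $S_t$ is the set of receivers who hear it, and the others see an erasure. States are i.i.d. and independent of the messages. A slot is erased at $c_i$ with probability $\epsilon_i<1$, and at both receivers with probability $\epsilon_{12}$. The model of [1] has $\epsilon_{12}=\epsilon_1\epsilon_2$, but we do not need this. Put

$$p_i=1-\epsilon_i,\qquad p=1-\epsilon_{12},\qquad \phi_i=p_i/p .$$

Thus $\phi_i$ is the probability that $c_i$ hears a slot, given that somebody does.

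Feedback is public. The input $X_t$ is a function of $(W_1,W_2,S^{t-1})$. After $T$ slots, $c_i$ decodes from her output sequence $Y_i$ and the states $S=S^T$, as in [1, Appendix B], [2] and [5]. She announces the indices and values of the messages that satisfy her. We write $P_e$ for the probability that either announcement is wrong.

*Rate region:* Let $\mathcal C$ be the closure of the set of limits $(x_1,x_2)$ of $(k_1/T,k_2/T)$ along sequences of codes with $T\to\infty$ and $P_e\to0$. The corresponding rates at the receivers are

$$r_1=x_1+\alpha x_2,\qquad r_2=x_2+\alpha x_1. \tag{3}$$

As usual, rate may be discarded. The capacity region $\mathcal R$ therefore consists of the nonnegative pairs lying coordinatewise below a pair (3) with $(x_1,x_2)\in\mathcal C$.

*Strategy for content-type coding:* We apply the two phases of [4], [5] to these demands.

• *Phase 1:* The server takes all $k_1+k_2$ messages in a fixed order, and repeats each until at least one receiver hears it.

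• *Phase 2:* In each slot, an unsatisfied receiver *picks* her first missing message of her own type. If there is none, she picks her first missing message of the other type. A satisfied receiver picks $0$. The server sends the sum of the two picks.

The indices of the picks depend only on past states, so all parties know them.

The idea is that after Phase 1, whatever one receiver lacks, the other has, so one sum serves both. Receiver $c_1$ overhears about $\phi_1k_2$ messages of type 2 in Phase 1. Phase 2 raises this number to $\lceil\alpha k_2\rceil$ if necessary. She therefore collects about $k_1+\max\{\alpha,\phi_1\}k_2$ messages, at a cost of one reception each.

*Theorem 2:* For the two-receiver channel with public feedback described above, $\mathcal C$ is the set of $x_1,x_2\ge0$ with

$$x_1+\max\{\alpha,\phi_1\}\,x_2\le p_1,\qquad x_2+\max\{\alpha,\phi_2\}\,x_1\le p_2. \tag{4}$$

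Consequently, $\mathcal R$ is given by the following inequalities, for $(i,j)=(1,2)$ and $(2,1)$:

$$\begin{cases}0\le r_i\le\min\Big\{1-\epsilon_i,\ \dfrac{1-\epsilon_j}{\alpha}\Big\},\\[3mm] \dfrac{r_i}{1-\epsilon_i}\Big[1-\dfrac{\alpha(\phi_i-\alpha)^+}{1-\alpha^2}\Big]+\dfrac{r_j}{1-\epsilon_i}\,\dfrac{(\phi_i-\alpha)^+}{1-\alpha^2}\le1.\end{cases} \tag{5}$$

Here $(z)^+=\max\{z,0\}$. We read $(1-\epsilon_j)/0$ as $\infty$ when $\alpha=0$, and $0/0$ as $0$ when $\alpha=1$.

Region (5) is exactly region (9) of [1]. The Appendix proves achievability and the converse.

## IV. CONTENT-TYPE CODING IN THE INDEX CODING FRAMEWORK

In pliable index coding, introduced by Brahma and Fragouli [7], a server holds $b\in\mathbf F_q^m$ and broadcasts $K$ symbols of $\mathbf F_q$ without noise. Each of $n$ clients knows some coordinates of $b$, and must output without error the index and value of any other coordinate. The *complete instance* has one client for each nonempty set of missing coordinates, so $n=2^m-1$.

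For linear codes, [1] proves $K\ge m$ on this instance, using a decoding criterion and an induction on rank. The same bound for nonlinear codes is a case of a theorem of Liu and Tuninetti [8]. We obtain it directly from the confusability argument of index coding [9]. The proof also allows the decoded index to depend on the message values, as in the model of Ong and Vellambi [10].

*Theorem 3:* Every zero-error code for the complete instance, linear or not, has $K\ge m=\log_2(n+1)$. Hence some instances need $\Omega(\log n)$ transmissions.

*Proof:* Suppose that $b\ne b'$ produce the same broadcast. The client who misses exactly the coordinates where $b$ and $b'$ differ sees the same data in both cases. She outputs the same index and value in both, and is wrong in at least one. So the encoder is injective, and $q^K\ge q^m$. ∎

## V. CONCLUSIONS AND SHORT DISCUSSION

Each inequality in (4) says that a receiver pays for her own type in full, and for the larger of two fractions of the other type. One is the fraction $\alpha$ that she asks for. The other is the fraction $\phi_i$ that she cannot avoid overhearing. The strategy of Section III pays no more than this, works over the binary field, and does not use the erasure probabilities.

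The argument relies on there being two receivers. With three or more, a message missing at one receiver need not be known to all the others after Phase 1, and we make no claim about that case.

## APPENDIX
### PROOF OF THEOREM 2

By symmetry, it suffices to argue for $c_1$ in parts A and B.

#### A. Achievability

Let the strategy run with no deadline. Let $N$ be the number of slots among the first $T$ that $c_1$ hears, and $M$ the number of type-2 messages she hears in the whole of Phase 1. Then $N\sim\mathrm{Bin}(T,p_1)$. Also $M\sim\mathrm{Bin}(k_2,\phi_1)$, because the slot that ends the repetition of a message reaches $c_1$ with probability $\phi_1$, independently across messages.

While $c_1$ is unsatisfied, every slot she hears gives her a new message. In Phase 1 this holds because a message is not repeated once it has been heard. In Phase 2 the pick of $c_2$ is either $0$ or a message that $c_2$ lacks, which $c_1$ must have heard in Phase 1. So $c_1$ subtracts it and obtains her own pick.

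Phase 2 gives her a type-2 message only when she has fewer than $\lceil\alpha k_2\rceil$ of them, so she never holds more than $\max\{\lceil\alpha k_2\rceil,M\}$ of that type. Hence, if she is still unsatisfied after $T$ slots,

$$N\le k_1+\max\{\lceil\alpha k_2\rceil,M\}. \tag{6}$$

Take $k_i=\lfloor x_iT\rfloor$ and divide by $T$. By the weak law of large numbers, the two sides of (6) converge in probability to $p_1$ and $x_1+\max\{\alpha,\phi_1\}x_2$. If (4) holds strictly, the probability of (6) therefore tends to zero, and so $P_e\to0$. Since $p_1,p_2>0$, taking the closure gives all of (4).

#### B. Converse

Entropies are in base $q$. We use the standard list form of Fano's inequality, which allows a receiver to choose which messages she announces.

*Lemma 3:* Let $W$ be uniform on $\mathbf F_q^k$ and independent of $U$. Suppose that a function of $(U,V)$ names $\ell$ distinct coordinates of $W$ and their values, and is correct with probability at least $\gamma$. Then

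$$H(V|U)\ge I(W;V|U)\ge\gamma\ell-1 .$$

*Proof:* Given $(U,V)$ and correctness, $W$ has at most $q^{k-\ell}$ possible values. The indicator of correctness has entropy at most $1$, so $H(W|U,V)\le1+k-\gamma\ell$. Subtract this from $H(W|U)=k$. ∎

Take any code, and put $\gamma=1-P_e$ and $L=H(Y_1|W_1,S)$. Receiver $c_1$ hears $p_1T$ symbols on average, so $H(Y_1|S)\le p_1T$. Applying Lemma 3 to her two demands, with $U=S$ and then $U=(W_1,S)$, gives

$$p_1T-L\ \ge\ I(W_1;Y_1|S)\ \ge\ \gamma k_1-1,\qquad\quad L\ \ge\ \gamma\alpha k_2-1. \tag{7}$$

Next, let $Z_t$ equal $X_t$ if somebody hears slot $t$, and an erasure otherwise. The states $S_t,\dots,S_T$ are independent of $(W_1,X^t,S^{t-1})$. So in the chain rule for $Y_1$ or $Z$, each term is the probability of hearing times a conditional entropy of $X_t$. This gives the two equalities in

$$\begin{aligned}L&=p_1\sum_{t=1}^T H(X_t|Y_1^{t-1},W_1,S^{t-1})\\&\ge p_1\sum_{t=1}^T H(X_t|Z^{t-1},W_1,S^{t-1})\\&=\phi_1H(Z|W_1,S)\ \ge\ \gamma\phi_1k_2-1.\end{aligned} \tag{8}$$

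The first inequality holds because $(Z^{t-1},S^{t-1})$ determines $Y_1^{t-1}$. The last follows from Lemma 3 and $\phi_1\le1$, because $(Z,S)$ determines $Y_2$ and hence the estimate of $W_2$ made by $c_2$.

Combining (7) and (8),

$$(1-P_e)\big(k_1+\max\{\alpha,\phi_1\}k_2\big)\le p_1T+2 .$$

Dividing by $T$ and passing to the limit gives (4).

#### C. Change of coordinates

It remains to rewrite (4) as (5). For $\alpha=0$ the two systems coincide. For $\alpha=1$ both give the rate region $0\le r_1,r_2\le\min\{p_1,p_2\}$.

For $0<\alpha<1$, the inverse of (3) is $x_j=(r_j-\alpha r_i)/(1-\alpha^2)$. The second line of (5) then reads $r_i+(\phi_i-\alpha)^+x_j\le p_i$, which is the $i$-th inequality of (4).

If $(x_1,x_2)\in\mathcal C$, the first line of (5) also holds, since $r_i\le p_i$ and $\alpha r_i\le r_j\le p_j$. All coefficients in (5) are nonnegative, so smaller nonnegative pairs satisfy (5) too.

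Conversely, let $(r_1,r_2)$ satisfy (5). If $x_1,x_2\ge0$, then $(x_1,x_2)\in\mathcal C$. Otherwise, say $x_2<0$, so that $r_2<\alpha r_1$. The pair then lies below $(r_1,\alpha r_1)$, the image of $(r_1,0)$ under (3). The point $(r_1,0)$ is in $\mathcal C$, because $r_1\le p_1$, $\alpha r_1\le p_2$ and $\phi_2r_1\le\phi_2p=p_2$. ∎
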